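\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\gam}{\boldsymbol{\gamma}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\tI}{\tilde{\mathbf{I}}}
\newcommand{\tM}{\tilde{\mathbf{M}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sign}}

\title{Accuracy versus Smoothness in Multivariate Prediction:\\ a Short Proof of the M-SSA Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A predictor that is required to change sign less often must give up some accuracy. Wildi's multivariate Smooth Sign Accuracy (M-SSA) theorem describes the optimal predictor under such a requirement and quantifies the loss. We give a short, self-contained proof. In the covariance inner product, the candidate predictors form a curve of unit vectors. Differentiating this curve once yields both the monotonicity of the autocorrelation and the accuracy-smoothness trade-off, and expanding one square yields global optimality. The argument also shows that the solution is unique and always lies on the two outer branches of the curve, which removes a proviso from the accompanying duality theorem. It corrects the factor in the trade-off formula, which as printed is valid for standardized noise but not in general.
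\end{abstract}

\section{Introduction}

Users of a forecast want it to track its target and to avoid spurious changes of sign. The two aims conflict. For a zero-mean stationary Gaussian series, the mean duration between sign changes, or holding time (HT), is an increasing function of the first-order autocorrelation (ACF), a link that goes back to Rice (1944). The Smooth Sign Accuracy (SSA) criterion of Wildi (2024, 2026a) therefore maximizes the correlation with the target at a prescribed first-order ACF. Wildi (2026b) extends the criterion to several time series and solves it in his Theorem 1, which we call the M-SSA theorem.

The original proof has three main parts. The form of the solution comes from Lagrange equations, after degenerate multipliers and singular matrices have been excluded. Monotonicity of the ACF comes from differentiating a quotient of spectral sums and symmetrizing the resulting double sum. The trade-off formula comes from two further matrix differentiations. Since Lagrange equations are only necessary conditions, the subsequent uniqueness and duality results assume that the search for the parameter can be confined to two half-lines.

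The closest later work is Wildi (2026c), who treats a univariate criterion for integrated processes as a generalized trust-region problem in the sense of Mor\'e (1993). Using a Lagrangian, a matrix pencil and a secular equation, he obtains global optimality and a trade-off formula on the region where the Hessian is positive definite. There the curve of candidates depends on the prescribed ACF, the monotone quantity is an unnormalized secular function, and the trade-off has an extra scale term away from the root.

We work instead with a single curve of unit vectors, which serves all values of the ACF. Along it, the monotonicity and the trade-off are two evaluations of the same inner product, and the former reduces to the inequality between the arithmetic and harmonic means. No multiplier rule, duality theorem or result of the papers above is used. The tools themselves are classical. Certifying a global optimum by expanding a definite quadratic form is the sufficiency argument of Gander (1981) and Mor\'e and Sorensen (1983), and the trust-region view of SSA is due to Wildi (2026c). Cauchy--Schwarz inequalities between resolvent moments appear in Reinsch (1971). A graph analogue of the dual criterion is solved by Mahoney, Orecchia and Vishnoi (2012) through a semidefinite relaxation. Our contribution is the short derivation of the whole theorem.

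Section \ref{crit} sets out the criterion; Section \ref{sol} proves the theorem and its dual; Section \ref{app} works out an example, which also shows that the printed trade-off factor needs correction; Section \ref{con} concludes.

\section{M-SSA Criterion}\label{crit}

\subsection{Multivariate M-SSA}

Let $\boldsymbol{\epsilon}_t$ be $n$-dimensional white noise with positive definite covariance matrix $\Sig$. Stack the $L$ most recent values of each component, series by series, into $\boldsymbol{\epsilon}_{\cdot t}\in\mathbb{R}^{nL}$. Each target is treated separately, so we fix one and omit its index. Its mean squared error (MSE) predictor is $\gam'\boldsymbol{\epsilon}_{\cdot t}$, with $\gam\neq\mathbf{0}$.

Let $\bM$ be the $L\times L$ matrix with entries $1/2$ next to the diagonal and zeros elsewhere, and put $\tI=\Sig\otimes\bI_L$ and $\tM=\Sig\otimes\bM$. A predictor $\bx'\boldsymbol{\epsilon}_{\cdot t}$ has variance $\bx'\tI\bx$, lag-one autocovariance $\bx'\tM\bx$, and covariance $\gam'\tI\bx$ with the target. The M-SSA criterion is
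\begin{equation}\label{mssa}
\max_{\bx}\ \gam'\tI\bx\qquad\text{subject to}\qquad \bx'\tM\bx=\rho_0,\qquad \bx'\tI\bx=1 .
\end{equation}
Imposing variance $l$ instead of $1$, at the same ACF $\rho_0$, multiplies the solution by $\sqrt l$.

\subsection{Covariance Geometry}

Inner products, norms and definiteness will always refer to
\[
\ip{\bx}{\mathbf{y}}:=\bx'\tI\mathbf{y}.
\]
The matrix $\bA:=\bI_n\otimes\bM$ is self-adjoint, because $\tI\bA=\tM$ is symmetric. The first-order ACF of a predictor and its correlation with the MSE predictor are
\[
R(\bx)=\frac{\ip{\bx}{\bA\bx}}{\|\bx\|^2},\qquad C(\bx)=\frac{\ip{\gam}{\bx}}{\|\gam\|\,\|\bx\|}.
\]
We write $\rho_{MSE}=R(\gam)$ and call $C$ the target correlation, using the normalization in the proof of Wildi's theorem.\footnote{For the correlation with the target itself, replace $\|\gam\|$ by the standard deviation of the target, both here and in the denominator of \eqref{trade}. The proof is unchanged.}

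\section{Solution}\label{sol}

The eigenvalues of $\bM$ are $\lambda_k=\cos(k\pi/(L+1))$, $k=1,\dots,L$, with normalized sine vectors $\mathbf{v}_k$ as eigenvectors. Put $\rho_{max}=\lambda_1=-\lambda_L$. Let $\mathbf{v}_{\sigma j}$ be a Euclidean orthonormal eigenbasis of $\Sig$, with eigenvalues $\tilde\sigma_j$, and expand
\[
\gam=\sum_{k=1}^L\bg_k,\qquad \bg_k=\sum_{j=1}^n w_{kj}\,\mathbf{v}_{\sigma j}\otimes\mathbf{v}_k .
\]
The $\bg_k$ are mutually orthogonal, $\bA\bg_k=\lambda_k\bg_k$, and $\|\bg_k\|^2=\sum_j\tilde\sigma_jw_{kj}^2$. \emph{Complete spectral support} means that no $\bg_k$ vanishes.

For $\nu\notin\{2\lambda_1,\dots,2\lambda_L\}$, the matrix $\bK:=2\bA-\nu\bI$ is invertible. Hence so is the symmetric matrix $\bN:=2\tM-\nu\tI=\tI\bK$. For a scale $D\neq0$, define
\begin{equation}\label{curve}
\bb(\nu):=D\,\bN^{-1}\tI\gam=D\,\bK^{-1}\gam=D\sum_{k=1}^L\frac{\bg_k}{2\lambda_k-\nu},
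\end{equation}
and put $\rho(\nu)=R(\bb(\nu))$ and $c(\nu)=C(\bb(\nu))$. On the two \emph{outer branches} $\Omega:=\{\nu:|\nu|>2\rho_{max}\}$ we fix
\begin{equation}\label{scale}
D=D(\nu):=-\sgn(\nu)/\|\bK^{-1}\gam\|,
\end{equation}
so that $\|\bb(\nu)\|=1$. A dot denotes differentiation with respect to $\nu$.

\begin{Theorem}[Wildi, 2026b; see Remark 1 for the wording]\label{main}
Consider Criterion \eqref{mssa} under the regularity conditions
\begin{enumerate}
\item[(i)] $\rho_0\neq\rho_{MSE}$;
\item[(ii)] $|\rho_0|<\rho_{max}$ (which forces $L\geq2$);
\item[(iii)] $\gam$ has complete spectral support.
\end{enumerate}
Then:
\begin{enumerate}
\item The criterion has exactly one solution. It is $\bb(\nu_0)$, given by \eqref{curve} and \eqref{scale}, where $\nu_0$ is the unique root of $\rho(\nu)=\rho_0$ in $\Omega$. Its objective value is positive.
\item For all $\nu\notin\{2\lambda_1,\dots,2\lambda_L\}$,
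\begin{equation}\label{acf}
\rho(\nu)=\frac{\sum_k\lambda_k(2\lambda_k-\nu)^{-2}\sum_j\tilde\sigma_jw_{kj}^2}{\sum_k(2\lambda_k-\nu)^{-2}\sum_j\tilde\sigma_jw_{kj}^2},
\end{equation}
and every $\rho_0$ satisfying (i) and (ii) is a value of this function.
\item On $\Omega$ we have $\dot\rho<0$, and
\[
\sup_{\nu<-2\rho_{max}}\rho(\nu)=\inf_{\nu>2\rho_{max}}\rho(\nu)=\lim_{|\nu|\to\infty}\rho(\nu)=\rho_{MSE}.
\]
Moreover, $\rho(\nu_1)>\rho(\nu_2)$ whenever $\nu_1>2\rho_{max}$ and $\nu_2<-2\rho_{max}$.
\item On $\Omega$,
\begin{equation}\label{trade}
-\sgn(\nu)\,\dot c=\frac{\sqrt{\gam'\tI\bN^{-1}\tI\bN^{-1}\tI\gam}}{\sqrt{\gam'\tI\gam}}\;\dot\rho<0 .
\end{equation}
\end{enumerate}
\end{Theorem}

\noindent\textbf{Proof}: Formula \eqref{acf} follows from \eqref{curve} and the orthogonality of the $\bg_k$. From now on let $\nu\in\Omega$ and $\bb=\bb(\nu)$. Every eigenvalue $2\lambda_k-\nu$ of $\bK$ has the sign of $D$, so
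\[
\|\bb\|=1,\qquad \bK\bb=D\gam,\qquad \bK/D\ \text{ is positive definite}.
\]

\emph{End points.} The unit vector $\bb$ points in the direction of $\sum_k\bg_k/|2\lambda_k-\nu|$. As $\nu\downarrow2\lambda_1$, $\nu\uparrow2\lambda_L$ or $|\nu|\to\infty$, it therefore tends to $\bg_1/\|\bg_1\|$, $\bg_L/\|\bg_L\|$ or $\gam/\|\gam\|$, respectively. Accordingly, $\rho(\nu)$ tends to $\rho_{max}$, $-\rho_{max}$ or $\rho_{MSE}$.

\emph{One derivative.} Since $\dot\bK=-\bI$, differentiating $\bb=D\bK^{-1}\gam$ gives $\dot\bb=\bK^{-1}\bb+(\dot D/D)\bb$. Unit length gives $\ip{\bb}{\dot\bb}=0$. Hence
\[
\dot\bb=\bK^{-1}\bb-\ip{\bb}{\bK^{-1}\bb}\,\bb,\qquad\qquad \dot\rho=2\ip{\bA\bb}{\dot\bb}=\ip{\bK\bb}{\dot\bb}.
\]
Evaluate the last inner product twice, first by inserting $\bK\bb=D\gam$ and then by inserting $\dot\bb$:
\begin{equation}\label{key}
D\,\|\gam\|\,\dot c\;=\;\dot\rho\;=\;1-\ip{\bb}{\bK\bb}\ip{\bb}{\bK^{-1}\bb}.
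\end{equation}
The product on the right equals $(\sum_kp_ka_k)(\sum_kp_k/a_k)$, where $a_k=|2\lambda_k-\nu|$ and the weights $p_k=D^2\|\bg_k\|^2/a_k^2$ are positive and sum to $\|\bb\|^2=1$. It is thus an arithmetic mean divided by the corresponding harmonic mean, and it exceeds $1$ because $a_1\neq a_L$. So $\dot\rho<0$.

In view of the end points, $\rho$ maps $]2\rho_{max},\infty[$ bijectively onto $]\rho_{MSE},\rho_{max}[$, and $]-\infty,-2\rho_{max}[$ bijectively onto $]-\rho_{max},\rho_{MSE}[$. This proves Assertions 2 and 3 and the existence and uniqueness of $\nu_0$. The first equality in \eqref{key} is Assertion 4, because $1/D=-\sgn(\nu)\|\bN^{-1}\tI\gam\|$.

\emph{One square.} For any unit vector $\bx\neq\bb$,
\begin{align}
0<\frac{\ip{\bx-\bb}{\bK(\bx-\bb)}}{2D}
&=\frac{\ip{\bx}{\bK\bx}-\ip{\bb}{\bK\bb}-2\ip{\bK\bb}{\bx-\bb}}{2D}\nonumber\\
&=\frac{R(\bx)-\rho(\nu)}{D}+\ip{\gam}{\bb}-\ip{\gam}{\bx}.\label{square}
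\end{align}
Take $\nu=\nu_0$. Then $\bb$ is feasible. Any other feasible $\bx$ has $R(\bx)=\rho(\nu_0)$, and so $\ip{\gam}{\bx}<\ip{\gam}{\bb}$. Finally, $\ip{\gam}{\bb}=\ip{\bK\bb}{\bb}/D>0$. This proves Assertion 1.\hfill$\square$

\bigskip
\noindent\textbf{Remarks}
\begin{enumerate}
\item Two details of the printed theorem have been corrected. First, its Assertion 3 has $\max$ and $\min$ where we have $\sup$ and $\inf$. By strict monotonicity these values are reached only at $|\nu|=\infty$. Second, its Assertion 4 has the factor
\begin{equation}\label{printed}
\sqrt{\gam'\tI'\bN^{-2}\tI\gam}\Big/\sqrt{\gam'\tI'\tI\gam}.
\end{equation}
This equals the factor in \eqref{trade} when $\Sig=\bI_n$, but Section \ref{app} shows that the formula with \eqref{printed} is false in general. The original computation uses $d\bN^{-1}/d\nu=\bN^{-2}$, whereas the derivative is $\bN^{-1}\tI\bN^{-1}$, and it omits a factor $\tI$ from the variance of the predictor. The strict inequality in Assertion 4, which expresses the dilemma, holds for every $\Sig$.

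\item In other respects Theorem \ref{main} is stronger than the original. It does not assume $nL>2$, and it shows that the solution is unique and that $\nu_0\in\Omega$ always. The proof uses condition (iii) only through $\bg_1\neq\mathbf{0}$ and $\bg_L\neq\mathbf{0}$, since vanishing interior weights $p_k$ do no harm.

\item The value $\rho_0=\rho_{MSE}$ excluded by (i) is also feasible. By the Cauchy--Schwarz inequality its solution is $\gam/\|\gam\|$, the point of the curve at infinity. Under (iii), the function \eqref{acf} also extends continuously to the poles by $\rho(2\lambda_k)=\lambda_k$. The extension takes every value in $[-\rho_{max},\rho_{max}]$, including $\rho_{MSE}$, at a finite $\nu$.
\end{enumerate}

Inequality \eqref{square} also settles the dual criterion, in which the target correlation is prescribed and the ACF is optimized. This gives Theorem 2 of Wildi (2026b) without its proviso on the range of the parameter.

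\begin{Corollary}
Let $L\geq2$ and let $\gam$ have complete spectral support.
\begin{enumerate}
\item For $\nu\in\Omega$, consider the unit vectors $\bx$ with $C(\bx)=c(\nu)$. Among them, $\bb(\nu)$ is the unique maximizer of $R$ if $\nu>0$, and the unique minimizer if $\nu<0$.
\item If $C(\bg_1)<c_0<1$, then maximizing $R(\bx)$ subject to $\|\bx\|=1$ and $C(\bx)=c_0$ has exactly one solution. It is $\bb(\nu)$ for a unique $\nu>2\rho_{max}$.
\end{enumerate}
\end{Corollary}

\noindent\textbf{Proof}: If $C(\bx)=c(\nu)$ and $\bx\neq\bb(\nu)$, then \eqref{square} reads $(R(\bx)-\rho(\nu))/D>0$. Since $D$ and $\nu$ have opposite signs, the first claim follows. By \eqref{trade} and the end points, $c$ increases strictly from $C(\bg_1)$ to $1$ on $]2\rho_{max},\infty[$. The second claim therefore follows from the first.\hfill$\square$

\section{Application: Smoothing White Noise}\label{app}

Take $n=L=2$ and $\Sig=s\bI_2$ with $s>0$, and let the target be the current value of the first series. Then $\gam=(1,0,0,0)'$ has complete spectral support, $\rho_{MSE}=0$ and $\rho_{max}=1/2$. For $|\nu|>1$,
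\[
\bK^{-1}\gam=-\frac{(\nu,1,0,0)'}{\nu^2-1},\qquad \rho(\nu)=\frac{\nu}{1+\nu^2},\qquad c(\nu)=\frac{|\nu|}{\sqrt{1+\nu^2}}.
\]
The constraint $\rho_0=2/5$ satisfies all hypotheses of the original theorem and gives $\nu_0=2$. Direct differentiation yields $\dot\rho=-3/25$ and $\dot c=1/(5\sqrt5)$ at this point, so that
\[
-\dot c/\dot\rho=\sqrt5/3\qquad\text{for every } s.
\]
This agrees with \eqref{trade}, whose factor is $\|\bK^{-1}\gam\|/\|\gam\|=\sqrt5/3$. The printed factor \eqref{printed} equals $\sqrt5/(3s)$, which is wrong for every $s\neq1$. The discrepancy is to be expected: correlations do not depend on the units of the data, whereas \eqref{printed} does.

\section{Conclusion}\label{con}

The M-SSA theorem follows from two elementary relations for the unit vector proportional to $\bK^{-1}\gam$. Identity \eqref{key} shows that the ACF is monotone on each outer branch and gives the rate at which accuracy is exchanged for smoothness. Inequality \eqref{square} shows that each point of these branches is the unique global solution of both the primal and the dual criterion. In practice, a one-dimensional search on the branch with $\sgn(\nu)=\sgn(\rho_0-\rho_{MSE})$ always finds the M-SSA predictor under the regularity conditions.

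\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Gander, W. (1981). Least squares with a quadratic constraint. \emph{Numerische Mathematik} 36, 291--307.
\item Mahoney, M.W., Orecchia, L. and Vishnoi, N.K. (2012). A local spectral method for graphs: with applications to improving graph partitions and exploring data graphs locally. \emph{Journal of Machine Learning Research} 13, 2339--2365.
\item Mor\'e, J.J. (1993). Generalizations of the trust region problem. \emph{Optimization Methods and Software} 2, 189--209.
\item Mor\'e, J.J. and Sorensen, D.C. (1983). Computing a trust region step. \emph{SIAM Journal on Scientific and Statistical Computing} 4, 553--572.
\item Reinsch, C.H. (1971). Smoothing by spline functions II. \emph{Numerische Mathematik} 16, 451--454.
\item Rice, S.O. (1944). Mathematical analysis of random noise. \emph{Bell System Technical Journal} 23, 282--332.
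\item Wildi, M. (2024). Business cycle analysis and zero-crossings of time series: a generalized forecast approach. \emph{Journal of Business Cycle Research}.
\item Wildi, M. (2026a). Sign accuracy, mean-squared error and the rate of zero crossings: a generalized forecast approach. arXiv:2601.06547.
\item Wildi, M. (2026b). The accuracy smoothness dilemma in prediction: a novel multivariate M-SSA forecast approach. arXiv:2602.13722, version of February 2026.
\item Wildi, M. (2026c). Zero crossings on the accuracy-smoothness frontier: maximal monotone and minimal inflection non stationary predictors. arXiv:2610.41963.
\end{list}

\end{document}
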